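\documentclass[a4paper]{article}

\usepackage[authoryear]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{lmodern}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\aaa}{\mathbf{a}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{plain}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}

\begin{document}
\title{Existential Answers to Real Questions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  An answer to an existential problem over the reals describes one of its
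  solutions. We show that such a description can always be chosen to be an
  existential formula of polynomial length that defines a single point. This
  holds for arbitrary degrees and unfixed real parameters: Exponentially many
  such formulas, none containing infinitesimal or infinite symbols, cover all
  parameter values. For rational parameter values, a zero-error randomized
  algorithm finds an answer in expected polynomial time, given an oracle for the
  existential theory of the reals. In this sense search reduces to decision for
  that theory. Our answers are implicit, and the solution that they describe
  cannot be prescribed. The latter restriction is unavoidable for existential
  formulas that use the solution set as an unnegated black box: There are sets
  of at most $2^n$ rationals of at most $2^n$ bits whose minimum has no such
  definition shorter than $2^{\Omega(n^{1/3})}$.
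\end{abstract}

\section{Introduction}
A satisfiable Boolean formula has a solution that is no longer than the formula,
and a decision procedure can be used to find one. For existential problems over
the reals it is not obvious what the corresponding statements should be.
Solutions can have exponential algebraic degree, and two of them can agree in
exponentially many digits. The general algorithms of \cite{Renegar} and
\cite{BPR} return representations of exponential size. With parameters there is
the further difficulty that no bound on the distance between two solutions holds
for all parameter values.

Extended quantifier elimination by virtual substitution avoids that difficulty
by leaving infinitesimal and infinite symbols in its answers. \cite{KSD} showed
how to replace these symbols with real numbers once the parameters are fixed.
They proved that constants do not suffice for unfixed parameters, and they asked
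for parametric answers without nonstandard symbols. A similar obstacle is known
in complexity theory. For integer input, repeated squaring yields short
substitutes for infinitesimals \citep{Koiran,BC,SS}. For real input this fails;
see \citet[Remark~1.19]{BZ}.

In this article we admit as an answer any existential formula that defines
exactly one solution. We obtain three results.

First, every existential problem has such answers of polynomial length, for all
real values of its parameters and without nonstandard symbols
(Theorem~\ref{TH:main}). The length is polynomial in the \emph{input}, although
the solution described may have exponential degree. This settles the parametric
problem for implicit answers. We do not produce explicit terms.

Second, for rational parameter values such an answer can be computed with zero
error in expected polynomial time, using an oracle that decides existential
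sentences (Theorem~\ref{TH:algo}). This is an exact search-to-decision reduction
for the class $\exists\R$, on which see \cite{SCM}.

Third, finding \emph{some} answer differs from finding the \emph{best} one.
Existential formulas that access a finite set only through an unnegated
membership predicate cannot in general define its minimum within polynomial
length, even when the set obeys the usual exponential bounds on cardinality and
bit size. Nor can they make all auxiliary witnesses unique in the manner of
\cite{VV} (Theorem~\ref{TH:lower}). These lower bounds concern black-box
constructions only.

Our starting point is the familiar halving argument by which some member of a
family of $N$ vectors is identified by $\log N$ coordinates \citep{KLRS}.
\citet[Lemma~5]{Meiburg} applies it to Thom encodings in his proof that
$\exists\R$ lies in the counting hierarchy. That is the closest earlier result
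known to us. It names a root by a few signs of derivatives of an eliminant of
exponential degree. These signs are evaluated in the counting hierarchy, and we
know of no short existential formulas for them. We use instead the position of a
solution relative to other solutions. Lower bounds for real quantifiers with
Boolean oracles have been given by \cite{HMMP}; our black box is a set of real
numbers.

The article is organized as follows. Section~\ref{SE:concept} defines implicit
answers and collects the bounds that we use. Section~\ref{SE:split} isolates a
point in a finite set. Section~\ref{SE:standard} reduces infinite sets to finite
ones by means of an infinitesimal, and supplies a standard value for it.
Section~\ref{SE:main} derives the two positive results, and
Section~\ref{SE:limits} proves the lower bounds. Section~\ref{SE:conclusions}
lists what remains open.

\section{The Concept of Implicit Answers}\label{SE:concept}
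An \emph{existential formula} consists of existential quantifiers followed by an
$\land$-$\lor$-combination of polynomial equations and inequalities with integer
coefficients. Formulas are written over a fixed finite alphabet, using $+$, $-$,
and $\cdot$. Logarithms are to base $2$.

Let $\varphi(\uu,\xx)$ be existential of length $L\geq2$, with parameters
$\uu=(u_1,\dots,u_m)$ and unknowns $\xx=(x_1,\dots,x_n)$, where $m+n\leq L$. An
\emph{implicit answer} at $\aaa\in\R^m$ is an existential formula $\nu(\uu,\xx)$
that implies $\varphi$ and for which $\nu(\aaa,\xx)$ has exactly one solution
$\xx$. The values of the quantified variables of $\nu$ need not be unique. For
instance, $u<1\land 2x=u+1$ is an implicit answer for $u<x<1$ at every $a<1$.

It is essential that $\nu$ is existential. With universal quantifiers one can
simply write the solution set as the projection of an algebraic set and select
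the lexicographically least of its points of minimal norm. Evaluating a property
of that point is a new optimization problem. With an implicit answer, every
existential property of the selected point is again an existential problem. This
covers the sign of any polynomial at the point and hence its leading digits.

We use the following form of efficient quantifier elimination
\citep[Theorem~14.16]{BPR}.

\begin{proposition}[Elimination Bounds]\label{PR:qe}
  For every $k$ there is $c$ such that each prenex formula of length $L\geq2$
  with $k$ quantifier blocks is equivalent to a quantifier-free formula in at
  most $2^{L^c}$ integer polynomials, whose degrees and coefficient bit sizes
  are at most $2^{L^c}$.\qed
\end{proposition}

A quantity is \emph{exponential} if it is at most $2^{L^{O(1)}}$. Consider a set
defined by a formula of length $L^{O(1)}$ with boundedly many blocks, after
substituting arbitrary real parameter values. Multiplying those polynomials from
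Proposition~\ref{PR:qe} that do not vanish identically after the substitution,
we obtain:
\begin{enumerate}[(A)]
\item If the set lies in $\R$, then it has at most exponentially many boundary
  points.
\item If the set has empty interior, then it lies in the zero set of a nonzero
  real polynomial of exponential degree.
\end{enumerate}
Finiteness of such a set is expressible with boundedly many blocks, since it
means that no coordinate projection contains an interval. We also use the
monotonicity theorem and Sard's theorem for semialgebraic maps \citep{BCR}. In
particular, a smooth semialgebraic function has finitely many critical values.

In Sections~\ref{SE:split} and~\ref{SE:standard} we fix an arbitrary
$\aaa\in\R^m$. A set is \emph{short} if it is defined at $\uu=\aaa$ by an
existential formula of length $L^{O(1)}$. The formula may depend on $\aaa$, but
no constant hidden in $O(1)$ does. Thus a statement that turns short sets into
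short sets asserts a polynomial bound on the increase in length. We nest such
statements only boundedly often, and we account for loops explicitly.

Every short set is a projection of the zero set of a nonnegative polynomial of
degree at most four, which can be written down in polynomial time
\citep[see][Lemma~1.6]{SS}. Powers $x^j$ with exponential $j$ are available by
repeated squaring. A set $W\subseteq\R^r$ is \emph{log-short} if
$\{(2^{w_1},\dots,2^{w_r})\mid\ww\in W\}$ is short. In definitions of log-short
sets we may use linear inequalities whose rational coefficients, including the
constant term, have exponential numerators and denominators. These become
inequalities between products of powers.

\section{The Method of Splitting}\label{SE:split}
Our goal is to isolate one element of a finite short set $S$. Bisection with
rational bounds can take exponentially many steps. We halve the number of
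remaining candidates instead, using conditions that do not refer to their
absolute position.

\subsection{Splitting with a Ruler}
A \emph{ruler} for $\Delta>0$ is a nonempty finite set
$X\subseteq[\Delta/8,\Delta/2]$. For $j\in\N$ and either sign, consider the
condition
\begin{equation}\label{EQ:test}
  \exists z\in S\ \exists\rho\in X\ \bigl(j\rho\leq\pm(z-x)\leq(j+8)\rho\bigr).
\end{equation}

\begin{lemma}[Splitting]\label{LE:split}
  Let $C\subseteq S\subseteq\R$, where $C$ has diameter $\Delta>0$. Let $X$ be a
  ruler for $\Delta$, and let $|S|,|X|\leq N$. Denote by $C_j^\pm$ the set of
  all $x\in C$ satisfying~(\ref{EQ:test}).
  \begin{enumerate}[(i)]
  \item For each sign, $C_0^\pm=C$, and $C_j^\pm\neq\emptyset$ for at most
    $9N^3$ values of $j$.
  \item If $C_{j+1}^+=\emptyset$, then $x<\min C+\Delta/2$ for all $x\in C_j^+$.
    If $C_{j+1}^-=\emptyset$, then $x>\min C+\Delta/2$ for all $x\in C_j^-$.
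  \end{enumerate}
\end{lemma}
\begin{proof}
  (i) For $j=0$ take $z=x$. There are at most $N^3$ quotients $(z-x)/\rho$, and
  a real number lies in at most nine intervals $[j,j+8]$.

  (ii) Let $x\in C_j^+$ with witnesses $z$ and $\rho$. Put $q=(z-x)/\rho$ and
  $q'=(z-\min C)/\rho$. Neither lies in $[j+1,j+9]$, because $C_{j+1}^+$ is
  empty. Hence $j\leq q<j+1$. From $\Delta\leq8\rho$ we get
  $q\leq q'\leq q+8<j+9$, so that also $q'<j+1$. It follows that
  $x-\min C=(q'-q)\rho<\rho\leq\Delta/2$. The other sign is symmetric.
\end{proof}

\begin{corollary}[Halving]\label{CO:halve}
  Let $|S|\leq N$ and $\eta\geq0$. Assume that a ruler with at most $N$ elements
  is given for each $\Delta\in S-S$ with $\Delta>\eta$. Then every nonempty
  $C\subseteq S$ has a nonempty subset of diameter at most $\eta$ that is cut
  out by at most $\log N$ conditions~(\ref{EQ:test}) with $j\leq9N^3$.
\end{corollary}
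\begin{proof}
  As long as the diameter exceeds $\eta$, choose for each sign the least $j$
  with $C_{j+1}^\pm=\emptyset$. The two sets $C_j^\pm$ obtained are nonempty and
  disjoint. Replace $C$ with the smaller one.
\end{proof}

The conditions~(\ref{EQ:test}) mention $S$ but not $C$. Their lengths therefore
add up, and no definition is copied recursively.

\subsection{Rulers for Unfixed Parameters}
Without parameters, powers of $2$ can serve as rulers. With parameters, rulers
have to be built from $S$ itself. What makes this possible is that $m$
parameters generate only $m$ independent orders of magnitude. The next lemma is
a quantitative form of the classical inequality between the rational rank of a
valuation and the transcendence degree.

\begin{lemma}[Few Scales]\label{LE:scales}
  For every finite short set $Q$ of positive numbers there is an exponential
  integer $B\geq1$ with the following property. For all $q_0,\dots,q_m\in Q$
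  there are integers $c_0,\dots,c_m$, not all zero, with
  \begin{displaymath}
    |c_i|\leq B\quad\text{and}\quad|c_0\log q_0+\dots+c_m\log q_m|\leq B.
  \end{displaymath}
\end{lemma}
\begin{proof}
  Let $\chi(\uu,x)$ define $Q$ at $\aaa$. Let $T\subseteq\R^{m+1}$ consist of
  all $\qq$ such that for some $\uu$ the set $\chi(\uu,\cdot)$ is finite and
  contains $q_0,\dots,q_m$. Then $\dim T\leq m$. Apply Proposition~\ref{PR:qe}
  to the definition of $T$, which has no parameters. Since $T$ has empty
  interior, our tuple $\qq$ is a zero of one of the resulting nonzero integer
  polynomials $P$.

  As $\qq$ is positive, $P$ has at least two monomials. Let
  $\qq^\alpha\geq\qq^\beta$ be the two largest of their values. Then
  $P(\qq)=0$ gives $1\leq\qq^{\alpha-\beta}\leq\|P\|_1$, where $\|P\|_1$ is the
  sum of the absolute values of the coefficients. Both $\deg P$ and
  $\log\|P\|_1$ are exponential. Take $c=\alpha-\beta$.
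\end{proof}

Let $S$ be finite and short. We may assume $0,1\in S$. Define
\begin{displaymath}
  A=\{\,\log(s-s')\mid s,s'\in S,\ s>s'\,\}.
\end{displaymath}
Both $A$ and $A-A$ are finite and log-short, and $A\subseteq A-A$. Let $B$ be
the bound of Lemma~\ref{LE:scales} for $Q=2^{A-A}$, and put
$\eta=1/(4(m+1)B)$. We first construct rulers for the differences in $A$. This
will allow us to split $A$, which in turn yields rulers for $S$.

\begin{lemma}[Logarithmic Rulers]\label{LE:logruler}
  Every $\Delta\in A-A$ with $\Delta\geq\eta$ has a log-short ruler.
\end{lemma}
\begin{proof}
  Let $F=(A-A)\cap[\eta,\infty)$. A \emph{chain} is a sequence in $F$ in which
  each member is at least twice its predecessor. A chain with more than
  $\lceil\log(1/\eta)\rceil+(m+1)\lceil\log4B\rceil$ members contains
  $e_0,\dots,e_m$ with $e_0\geq4B$ and $e_{i+1}\geq4Be_i$. Consider a nontrivial
  integer combination of these with coefficients bounded by $B$. If $e_i$ is the
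  largest member that occurs, then the combination has absolute value at least
  $e_i-e_i/3>B$. This contradicts Lemma~\ref{LE:scales}. Hence chains have
  length $L^{O(1)}$.

  Let $k$ and $k'$ be the maximal lengths of chains starting and ending at
  $\Delta$, respectively. Let $Y$ be the set of all $e\in F$ at which some chain
  of length $k$ starts and some chain of length $k'$ ends. Then $Y$ is log-short
  and contains $\Delta$. An element $e\geq2\Delta$ of $Y$ would give a chain of
  length $k+1$ starting at $\Delta$. Similarly, $e\leq\Delta/2$ is impossible.
  Thus $Y/4$ is a ruler for $\Delta$.
\end{proof}

\begin{proposition}[Existence of Rulers]\label{PR:ruler}
  Every positive $\Delta\in S-S$ has a short ruler.
\end{proposition}
\begin{proof}
  Call $\ww\in A^r$ \emph{independent} if $|\sum c_iw_i|>B$ for all nonzero
  integer vectors $c$ with $|c_i|\leq B$. Lemma~\ref{LE:scales} implies
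  $r\leq m$ for such $\ww$. A \emph{form} is a function
  $\ell(\ww)=(c_1w_1+\dots+c_rw_r)/c_0$ with integers $|c_i|\leq B$ and
  $1\leq c_0\leq B$. If $\ww$ is independent and $d\in A$ has distance greater
  than $B$ from all $\ell(\ww)$, then $(\ww,d)$ is independent.

  We construct nonempty log-short sets $W_r\subseteq A^r$ of independent tuples
  such that all coordinate projections of $W_r$ have diameter at most $\eta$.
  Every form then varies by at most $1/4$ on $W_r$. The set $W_0$ consists of
  the empty tuple. Given $W_r$, pick $\ww\in W_r$. If every $d\in A$ is within
  $B+1$ of some $\ell(\ww)$, we stop.

  Otherwise choose $d\in A$ violating this. Let $\ell^-(\ww)<d<\ell^+(\ww)$ be
  the nearest values of forms on either side, and put
  \begin{displaymath}
    W'=\{\,(\ww',d')\in W_r\times A\mid
    \ell^-(\ww')+B+1<d'<\ell^+(\ww')-B-1\,\}.
  \end{displaymath}
  If there is no value on one side, we omit that inequality. Clearly
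  $(\ww,d)\in W'$. Let $(\ww',d')\in W'$, and let $\ell$ be a form with
  $\ell(\ww)<d$. Then $\ell(\ww')\leq\ell^-(\ww')+1/2$, so that
  $d'-\ell(\ww')>B$. The case $\ell(\ww)>d$ is symmetric. Hence all tuples in
  $W'$ are independent.

  Let $C\subseteq A$ be the projection of $W'$ to its last coordinate. Apply
  Corollary~\ref{CO:halve} to $C\subseteq A$, with the rulers from
  Lemma~\ref{LE:logruler}. Imposing the resulting conditions on the last
  coordinate of $W'$ yields $W_{r+1}$. Its definition contains that of $W_r$
  once, together with a part whose length has a polynomial bound independent of
  $r$. The construction stops with some $r\leq m$, so the final $W_r$ is
  log-short.

  Now let $d=\log\Delta$. There are a form $\ell$ and $c\in\frac12\Z$ with
  $|c|\leq B+2$ and $|d-\ell(\ww)-c|\leq1/4$. The log-short set
  \begin{displaymath}
    Y=\{\,d'\in A\mid\exists\ww'\in W_r\ |d'-\ell(\ww')-c|\leq1/4\,\}
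  \end{displaymath}
  contains $d$, and all its elements are within $3/4$ of $d$. Therefore
  $\{2^{d'}/4\mid d'\in Y\}$ is a short ruler for $\Delta$.
\end{proof}

The lengths of these rulers have a common polynomial bound. By~(A), their
cardinalities and that of $S$ have a common exponential bound.
Corollary~\ref{CO:halve} with $\eta=0$ now gives the following.

\begin{corollary}[Answers in Finite Sets]\label{CO:finite}
  Every nonempty finite short subset of $\R$ contains an element $\alpha$ such
  that $\{\alpha\}$ is short.\qed
\end{corollary}

\section{Standard Values for Nonstandard Symbols}\label{SE:standard}
If a short set $I\subseteq\R$ is infinite, we need a finite short set that meets
it. We will obtain test points that work for an infinitesimal value of an extra
variable $t$. The difficulty is to say how small $t$ has to be, in terms of the
parameters and without a universal quantifier.

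The following lemma provides the necessary bounds. Its subtlety is that a
supremum need not be attained and thus need not be a critical value. We use
points at which a level set is tangent to a sphere, as is common in polynomial
optimization \citep{HP}.

\begin{lemma}[Upper Bounds]\label{LE:upper}
  For every bounded short set $E\subseteq\R$ there is a nonempty finite short
  set $K\subseteq[1,\infty)$ with $x^2\leq\max K$ for all $x\in E$.
\end{lemma}
\begin{proof}
  Write $E$ as the projection to $z_1$ of the zero set of a polynomial
  $f(\zz)\geq0$, and put $s(\zz)=1+|\zz|^2$. Choose $b>0$ with
  $E\subseteq(-b,b)$. For large $r$ the function
  \begin{displaymath}
    r\mapsto\min\{\,f(\zz)\mid|z_1|\geq b,\ s(\zz)\leq r\,\}
  \end{displaymath}
  is positive. By~(B), with $b$ as an additional parameter, its graph lies on a
  curve of exponential degree $D_0$. Cauchy's root bound shows that the function
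  is at least $cr^{-D_0}$ for some $c>0$ and all large $r$. Consequently the
  smooth function
  \begin{displaymath}
    h(\zz)=1+\frac{z_1^2}{1+f(\zz)s(\zz)^{D_0+1}}
  \end{displaymath}
  is bounded. Moreover $x^2\leq\sup h$ for all $x\in E$.

  For $r\geq1$ let $H(r)=\max\{h(\zz)\mid s(\zz)\leq r\}$. This function is
  continuous, nondecreasing, and bounded. By Sard's theorem and~(B), there is a
  nonzero polynomial $P(r,y)$ of exponential degree $D\geq1$ that vanishes both
  on the graph of $H$ and on the critical values of the map $(s,h)$. Put
  $G=h^{2D}/s$ and
  \begin{displaymath}
    K_0=\{h(0)\}\cup\{\,h(\zz)\mid 2Ds(\zz)\nabla h(\zz)=h(\zz)\nabla s(\zz)\,\}.
  \end{displaymath}
  The set $K_0$ is short. The equation in its definition describes the critical
  points of $G$, and these are also critical points of $(s,h)$. The function $G$
  has finitely many critical values $c>0$. At a critical point with value $c$,
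  the number $y=h(\zz)$ satisfies $P(y^{2D}/c,y)=0$. This polynomial in $y$ is
  nonzero, because distinct monomials of $P$ give distinct powers of $y$. Hence
  $K_0$ is finite.

  The positive function $H(r)^{2D}/r$ tends to $0$. By the monotonicity theorem
  there is a least $r_1\geq1$ such that it is nonincreasing on $[r_1,\infty)$.
  We claim that $H(r_1)\in K_0$. If $r_1=1$, then $H(r_1)=h(0)$. Otherwise
  $H(r)^{2D}/r$ is strictly increasing immediately to the left of $r_1$. Then
  $H(r)<H(r_1)$ for $r<r_1$, so $H(r_1)$ is attained at a point $\zz^*$ with
  $s(\zz^*)=r_1$. For $\zz$ near $\zz^*$ we have
  \begin{displaymath}
    G(\zz)\leq\frac{H(s(\zz))^{2D}}{s(\zz)}\leq\frac{H(r_1)^{2D}}{r_1}=G(\zz^*).
  \end{displaymath}
  Thus $\zz^*$ is critical for $G$, which proves the claim.

  It remains to compare $H(r_1)$ with $\sup H$. Let $T=(D+1)^2$, which bounds
  the number of terms of $P$. Since $P(r,H(r))=0$, the two terms of largest
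  absolute value at $(r,H(r))$ differ by a factor of at most $T$. Hence every
  $r\geq r_1$ satisfies one of at most $T^2$ inequalities
  \begin{displaymath}
    |i\log r+j\log H(r)+c|\leq\log T,
  \end{displaymath}
  where $c\in\R$ and $i$, $j$ are integers, not both zero, with $|i|,|j|\leq D$.
  Suppose that $r_1\leq r\leq r'$ and that $r$ and $r'$ satisfy the same
  inequality. Put $\xi=\log(r'/r)$ and $\zeta=\log(H(r')/H(r))$. Then
  $|i\xi+j\zeta|\leq2\log T$, and $0\leq2D\zeta\leq\xi$ by the choice of $r_1$.
  For $i=0$ we have $|i\xi+j\zeta|\geq\zeta$. For $i\neq0$ we have
  $|i\xi+j\zeta|\geq\xi-D\zeta\geq\zeta$. In both cases $\zeta\leq2\log T$.

  The interval $\log H([r_1,\infty))$ is thus covered by $T^2$ sets of diameter
  at most $2\log T$. It follows that $\sup h\leq T^{2T^2}H(r_1)$. The set
  $K=T^{2T^2}K_0$ is short by repeated squaring, and it has the required
  properties.
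\end{proof}

\begin{proposition}[Test Points]\label{PR:test}
  From an existential formula $\varphi(\uu,x)$ with one unknown one can compute
  in polynomial time an existential formula $\gamma(\uu,t,x)$ such that the
  following holds for every $\aaa$. Let $I$ and $\Gamma_t$ be the sets defined
  by $\varphi(\aaa,x)$ and $\gamma(\aaa,t,x)$.
  \begin{enumerate}[(i)]
  \item $\Gamma_t$ is finite for all but exponentially many $t\in(0,1]$.
  \item If $I$ is infinite, then there is a nonempty finite short set
    $K\subseteq(0,1]$ such that $\Gamma_t\cap I\neq\emptyset$ whenever
    $0<t\leq\min K$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  It suffices to treat formulas that imply $-1\leq x\leq1$. In general we apply
  this case to $I\cap[-1,1]$ and to $\{x\in[-1,1]\mid x\neq0,\ 1/x\in I\}$, one
  of which is infinite if $I$ is. We then unite the test points for the first
  set with the reciprocals of the nonzero test points for the second.

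  Write $I=\{x\mid\exists\yy\ f(x,\yy)=0\}$ with $f\geq0$ and at least one
  variable in $\yy$. For $\delta,\eta>0$ define the continuous function
  \begin{displaymath}
    v(x,\delta,\eta)=\min_{\yy}\bigl(f(x,\yy)/\eta+|\yy|^2\bigr)-1/\delta.
  \end{displaymath}
  If $x\in I$, then $v<0$ for all small $\delta$ and all $\eta$. If
  $x\notin I$, then for each $\delta$ we have $v>0$ for all small $\eta$.

  Let $Z$ be the set of all $(x,\delta,\eta)\in[-2,2]\times(0,1]^2$ such that
  $1/\delta$ is a critical value of $\yy\mapsto f(x,\yy)/\eta+|\yy|^2$. This set
  is short and contains all zeros of $v$ in that range. By Sard's theorem it has
  empty interior. By~(B) it lies in the zero set of a nonzero polynomial $P$ of
  degree at most $D$, where $D\geq1$ is exponential and can be computed from $L$.
  By~(A) we can likewise compute $k=L^{O(1)}$, $k\geq2$, such that $I$ has fewer
  than $2^{k-1}$ boundary points. Define
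  \begin{align*}
    Z_t&=\{\,x\mid(x,t,t^{D+1})\in Z\,\},\\
    \Gamma_t&=\{\,(1-\lambda)x+\lambda x'\mid x,x'\in Z_t,\
    \lambda\in2^{-k}\Z\cap[0,1)\,\}.
  \end{align*}
  The formula $\gamma$ describes $\lambda$ by $k$ existentially quantified bits.

  (i) The polynomial $P(x,t,t^{D+1})$ is nonzero and has exponential degree.
  Apart from exponentially many $t$, it remains nonzero as a polynomial in $x$.
  For those $t$ both $Z_t$ and $\Gamma_t$ are finite.

  (ii) For $0<\eps\leq1$ consider the connected set
  \begin{displaymath}
    \Omega(\eps)=\{\,(\delta,\eta)\mid0<\delta\leq\eps^{2D},\
    0<\eta\leq\delta^{D+1}\,\},
  \end{displaymath}
  and let $Y(\eps)$ be the set of all $x$ with $(x,\delta,\eta)\in Z$ for some
  $(\delta,\eta)\in\Omega(\eps)$. Given $x\in I$ and $x'\in[-2,2]\setminus I$,
  some point of $\Omega(\eps)$ makes $v$ negative at $x$ and positive at $x'$.
  Then $Y(\eps)$ has a point between $x$ and $x'$. Thus every boundary point of
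  $I$ lies in the closure of every $Y(\eps)$. Now consider the short set
  \begin{displaymath}
    E=\{1\}\cup\{\,\eps\in(0,1]\mid\exists x,x'\in Y(\eps)\ \
    \eps<|x-x'|<3\eps\,\}.
  \end{displaymath}

  We claim that $\inf E>0$. Write $P=\sum p_{ij}(x)\delta^i\eta^j$. Let $p$ be
  the nonzero coefficient with least $j$ and, subject to this, least $i$. On
  $\Omega(\eps)$, the monomial of every other nonzero coefficient is at most
  $\delta$ times that of $p$. Hence $|p(x)|\leq c\eps^{2D}$ on $Y(\eps)$, with
  $c$ independent of $\eps$. For small $\eps$, each point of $Y(\eps)$ is
  therefore within $c'\eps^2$ of a complex root of $p$. Two such points have
  distance less than $\eps$ if they are near the same root, and greater than
  $3\eps$ otherwise. This proves the claim.

  Fix $0<\eps<\frac18\inf E$. Two boundary points of $I$ have distance greater
  than $16\eps$. Otherwise half their distance would be an element of $E$ below
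  $\inf E$. Similarly, if $b$ is a boundary point, then
  $b\pm2\eps\notin Y(\eps)$, since $\eps\notin E$. Hence $v(b\pm2\eps,\cdot)$
  has constant sign on $\Omega(\eps)$. This sign is negative if
  $b\pm2\eps\in I$ and positive otherwise.

  Let $[b_1,b_2]$ be a connected component of the closure of the interior of
  $I$. Its endpoints are boundary points of $I$. Since boundary points are far
  apart, $b_1+2\eps\in I$ and $b_1-2\eps\notin I$. For $0<t\leq\eps^{2D}$ we have
  $(t,t^{D+1})\in\Omega(\eps)$, so $Z_t$ contains a point $x_1$ within $2\eps$ of
  $b_1$. Likewise it contains a point $x_2$ within $2\eps$ of $b_2$. As
  $b_2-b_1>16\eps$, the points $(1-\lambda)x_1+\lambda x_2$ with
  $\lambda\in2^{-k}\Z\cap[\frac14,\frac34]$ are distinct and lie in $[b_1,b_2]$.
  There are more than $2^{k-1}$ of them, and all points of
  $[b_1,b_2]\setminus I$ are boundary points of $I$. Hence $\Gamma_t$ meets $I$.

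  Finally, apply Lemma~\ref{LE:upper} to the bounded set $\{1/e\mid e\in E\}$.
  It yields $K'$ with $\max K'\geq1/\inf E$. We may then take
  $\eps=1/(9\max K')$ above, so that $K=\{(9y)^{-2D}\mid y\in K'\}$ is as
  required.
\end{proof}

\section{Construction and Computation of Answers}\label{SE:main}
\begin{theorem}[Short Parametric Answers]\label{TH:main}
  There is a constant $c$ with the following property. For every existential
  formula $\varphi(\uu,\xx)$ of length $L\geq2$ there are existential formulas
  $\nu_1(\uu,\xx)$, \dots,~$\nu_k(\uu,\xx)$ of length at most $L^c$, where
  $k\leq2^{L^c}$, such that:
  \begin{enumerate}[(i)]
  \item Each $\nu_i$ implies $\varphi$.
  \item For every $\aaa\in\R^m$ for which $\varphi(\aaa,\xx)$ has a solution,
    some $\nu_i(\aaa,\xx)$ has exactly one solution.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Fix $\aaa$ such that $\varphi(\aaa,\xx)$ has a solution. Assume first that
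  $n=1$, and let $I$ be the solution set. If $I$ is finite, we apply
  Corollary~\ref{CO:finite}. Otherwise take $\Gamma_t$ and $K$ from
  Proposition~\ref{PR:test}. Proposition~\ref{PR:ruler}, applied to
  $K\cup\{0\}$, gives a short ruler $X$ for $\min K$. The set $X$ and the set of
  exceptional values in Proposition~\ref{PR:test}(i) have exponential size.
  Hence there is an exponential integer $j\geq1$ such that $X/j$ contains no
  exceptional value. Then
  \begin{displaymath}
    I\cap\bigcup_{t\in X/j}\Gamma_t
  \end{displaymath}
  is finite, nonempty, and short, and Corollary~\ref{CO:finite} applies again.

  For general $n$ put
  $\varphi_i(\uu,x_1,\dots,x_i)=\exists x_{i+1}\dots\exists x_n\,\varphi$.
  Suppose that $\alpha_1,\dots,\alpha_{i-1}$ have been chosen so that they
  extend to a solution. Apply the case of one unknown to $\varphi_i$, with
  parameter values $(\aaa,\alpha_1,\dots,\alpha_{i-1})$. We obtain an
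  existential formula $\psi_i(\uu,x_1,\dots,x_i)$ that defines at these values a
  single number $\alpha_i$ satisfying $\varphi_i$. The earlier coordinates enter
  as parameters and not through their definitions. Hence all $\psi_i$ have a
  common polynomial length bound, and
  $\varphi\land\psi_1\land\dots\land\psi_n$ is an implicit answer at $\aaa$ of
  length $L^{O(1)}$.

  This bound does not depend on $\aaa$, and there are only exponentially many
  formulas within it.
\end{proof}

Let $\beta_i(\uu)$ state that $\nu_i(\uu,\xx)$ has exactly one solution. Then
$\exists\xx\,\varphi$ is equivalent to $\beta_1\lor\dots\lor\beta_k$, and we
arrive at a scheme of the kind used in extended quantifier elimination:
\begin{displaymath}
  \left[\begin{array}{c|c}
      \beta_1(\uu)&\nu_1(\uu,\xx)\\
      \vdots&\vdots\\
      \beta_k(\uu)&\nu_k(\uu,\xx)
    \end{array}\right].
\end{displaymath}
Each $\beta_i$ is the conjunction of an existential and a universal formula of
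polynomial length. Quantifier-free conditions of exponential length can be
obtained from Proposition~\ref{PR:qe}.

We now turn to rational parameter values, which we regard as part of the input
formula.

\begin{theorem}[Search Reduces to Decision]\label{TH:algo}
  There is a randomized Turing machine with an oracle for the existential theory
  of the reals that behaves as follows. Given a satisfiable existential formula
  $\varphi(\xx)$ without parameters, it outputs an existential formula of
  polynomial length that implies $\varphi$ and has exactly one solution. The
  output is always correct, and the expected running time is polynomial.
\end{theorem}
\begin{proof}
  We first pass to a finite set of solutions. Let $\varphi_i$ be as in the
  previous proof. Let $\gamma_i(x_1,\dots,x_{i-1},t_i,x_i)$ be the formula that
  Proposition~\ref{PR:test} computes from $\varphi_i$. For
  $J\subseteq\{1,\dots,n\}$ put $\sigma_J=\varphi\land\bigwedge_{i\in J}\gamma_i$.
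  For $J\subseteq\{1,\dots,i-1\}$ let $\Theta_{J,i}(t_1,\dots,t_i)$ be the
  following statement:
  \begin{quote}
    If the projection of $\sigma_J$ to $x_1,\dots,x_{i-1}$ is finite, then for
    each point $\aaa$ of this projection the set $\gamma_i(\aaa,t_i,\cdot)$ is
    finite, and it meets $\varphi_i(\aaa,\cdot)$ if the latter is infinite.
  \end{quote}
  For any $t_1,\dots,t_{i-1}$, this holds for all sufficiently small $t_i>0$ by
  Proposition~\ref{PR:test}. The statement has polynomial length and boundedly
  many blocks. Let $B$ be a common exponential bound for the degrees and bit
  sizes in the quantifier-free equivalents of all $\Theta_{J,i}$. It can be
  computed from $L$.

  Put $M=(n+4)B$ and $t_i=2^{-M^i}$. These numbers have short definitions.
  Substituting $t_1,\dots,t_{i-1}$ and clearing denominators yields integer
  polynomials in the last variable of bit size at most $(n+2)BM^{i-1}$. By
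  Cauchy's bound, the nonzero ones have no root in $(0,t_i]$. Hence all
  $\Theta_{J,i}$ hold for our values.

  Starting with $J=\emptyset$, for $i=1,\dots,n$ we add $i$ to $J$ if and only
  if $\sigma_{J\cup\{i\}}$ is satisfiable. We claim that after step $i$ the
  projection of $\sigma_J$ to $x_1,\dots,x_i$ is finite and nonempty. If $i$ is
  added, this follows inductively from the finiteness assertion in
  $\Theta_{J,i}$. If $i$ is not added, then the other assertion shows that all
  relevant sets $\varphi_i(\aaa,\cdot)$ are finite. Thus $n$ queries produce a
  formula $\sigma$ that implies $\varphi$ and has a finite nonempty solution
  set.

  Next we isolate the coordinates one after another. Let $S$ be the projection
  of $\sigma$ to the current coordinate, and let $N\geq2$ be an exponential bound
  on the cardinalities of all these projections. Let $C\subseteq S$ be the
  corresponding projection of the current formula, which is $\sigma$ together
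  with the conditions added so far. One query decides whether $|C|=1$. If not,
  we perform the following round.
  \begin{enumerate}[1.]
  \item Let $\Delta$ be the diameter of $C$. By Lemma~\ref{LE:scales} with
    $m=0$, applied to the positive differences of $S$, the number
    $|\log\Delta|$ is exponential. Find the largest integer $e$ with
    $2^e\leq\Delta$ by binary search. Then $X=\{2^{e-1}\}$ is a ruler for
    $\Delta$.
  \item Choose a sign at random. Draw $j'\in\{1,\dots,18N^3\}$ at random until
    $C_{j'}^\pm=\emptyset$. By Lemma~\ref{LE:split}(i), each attempt succeeds
    with probability at least $1/2$.
  \item By bisection between $0$ and $j'$, find $j$ with
    $C_j^\pm\neq\emptyset=C_{j+1}^\pm$. Add the condition~(\ref{EQ:test}) to the
    current formula.
  \end{enumerate}
  All tests are existential sentences. The formula remains satisfiable. By
  Lemma~\ref{LE:split}(ii), at least one of the two signs leaves at most $|C|/2$
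  elements. The expected total number of rounds is therefore at most
  $2n\lceil\log N\rceil$. Each round adds a formula whose length has a fixed
  polynomial bound. We restart whenever twice that number of rounds is exceeded,
  which happens with probability at most $1/2$. This bounds the length of the
  output.
\end{proof}

\section{Limits of the Method}\label{SE:limits}
Our procedure decides for itself which solution it describes. One might hope to
describe a prescribed solution, such as the least one. We show that this cannot
be done with the information used in Lemma~\ref{LE:split}.

A \emph{black-box formula} is an existential formula that may also contain atoms
$S(y)$, where $y$ is a variable. These atoms are not negated, since they stand
for copies of an existential formula. Apart from that, arbitrary polynomial
constraints are allowed. If $S$ is a nonempty set of at most $2^n$ rationals of
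at most $2^n$ bits, then Corollary~\ref{CO:halve}, with powers of $2$ as rulers,
defines \emph{some} element of $S$ by a black-box formula of length $n^{O(1)}$.

Without a bound on the bit size, lower bounds for such formulas come from
indiscernible sequences \citep[cf.][]{BDLW}. With that bound, we need a set that
imitates itself. We first construct a set of words and then embed it into $\R$.

Fix an integer $p\geq2$. For $X\subseteq\Z^\ell$, a map $\tau:X\to\Z^\ell$ is a
\emph{shift} if for each $i$ the difference $\tau(x)_i-x_i$ depends only on
$x_1,\dots,x_{i-1}$. Shifts are injective, and compositions of shifts are
shifts. We write $U\preceq V$ if every subset of $U$ with at most $p$ elements
has a shift into $V$. This relation is transitive. Furthermore, $U\preceq U'$
and $V\preceq V'$ imply $U\times V\preceq U'\times V'$: Shift the first factor,
and then shift each fiber separately.

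\begin{lemma}[Self-Imitation]\label{LE:words}
  There is a set $M\subseteq\{-p,\dots,p\}^p$ with $2^{O(\log^3p)}$ elements
  such that the zero word is the lexicographically least element of $M$ and
  $M\preceq M\setminus\{0\}$.
\end{lemma}
\begin{proof}
  Let $U_c$ be the set of words of length $2^c$ over $\{-2^c,\dots,2^c\}$ with
  at most $\log p$ nonzero letters. For $c\geq1$ we have
  \begin{equation}\label{EQ:heavy}
    \{-2^{c-1},\dots,2^{c-1}\}^{2^c}\preceq U_c.
  \end{equation}
  To see this, take at most $p$ words. After each prefix, subtract the letter
  that most frequently follows this prefix among them. Whenever a nonzero letter
  results, the number of words sharing the prefix is at least halved. Hence this
  happens at most $\log p$ times along any word. This is the heavy path argument
  of \cite{ST}.

  For $k=2^{c_1}+\dots+2^{c_s}$ with $c_1<\dots<c_s$, put
  $H_k=U_{c_1}\times\dots\times U_{c_s}$. In particular, $H_0$ consists of the
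  empty word. We claim that
  \begin{equation}\label{EQ:carry}
    \{0,1\}\times H_k\preceq H_{k+1}.
  \end{equation}
  For even $k$ this follows from $\{0,1\}\subseteq U_0$. For odd $k$, let
  $c\geq1$ be the position of the lowest binary digit $0$ of $k$. Then
  $\{0,1\}\times U_0\times\dots\times U_{c-1}$ is contained in the left-hand side
  of~(\ref{EQ:heavy}), and the remaining factors of $H_k$ and $H_{k+1}$
  coincide.

  Define $M_0=H_0$ and $M_{k+1}=(\{0\}\times M_k)\cup(\{1\}\times H_k)$. If
  $M_k\preceq H_k$, then $M_{k+1}\preceq\{0,1\}\times H_k\preceq H_{k+1}$
  by~(\ref{EQ:carry}). Thus $M_k\preceq H_k$ for all $k$. Let $M=M_p$. In every
  nonzero word of $M$ the first nonzero letter is $1$, so the zero word is
  least. For $2^c\leq p$ we have $|U_c|\leq(3p^2)^{\log p}$, which gives the
  bound on $|M|$.

  Let $X\subseteq M$ with $|X|\leq p$. We may assume $0\in X$. There are $p$
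  positions and fewer than $p$ nonzero words in $X$. Hence some position $i$ is
  not the first nonzero position of any of them. All words of $X$ that begin
  with $0^{i-1}$ thus have the form $0^iy$ with $y\in M_{p-i}$. Choose a shift
  $\tau$ of these $y$ into $H_{p-i}$. Map $0^iy$ to $0^{i-1}1\tau(y)$, and fix
  all other words. This is a shift of $X$ into $M\setminus\{0\}$.
\end{proof}

The embedding has to hide shifts from all short formulas, including nonlinear
ones. We use the lexicographic standard monomials of a finite point set, whose
combinatorial nature was observed by \cite{CM}.

\begin{lemma}[Embedding]\label{LE:embed}
  Let $\ell\leq p$ and $M\subseteq\{-p,\dots,p\}^\ell$. There is a map $\Phi$
  from $M$ to the rationals of bit size $2^{O(\log^2p)}$, strictly increasing for
  the lexicographic order, with the following property. For all distinct
  $x^1,\dots,x^q\in M$ with $q\leq p$, every shift $\tau$ of these words into
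  $M$, and every existential formula $\theta(y_1,\dots,y_q)$ of length at most
  $p^4$,
  \begin{displaymath}
    \R\models\theta\bigl(\Phi(x^1),\dots,\Phi(x^q)\bigr)\longleftrightarrow
    \theta\bigl(\Phi(\tau x^1),\dots,\Phi(\tau x^q)\bigr).
  \end{displaymath}
\end{lemma}
\begin{proof}
  Order the monomials in $X_1,\dots,X_\ell$ lexicographically, with $X_i$ larger
  than all monomials in $X_1,\dots,X_{i-1}$. Let $\pi_0<\pi_1<\dots<\pi_E$ be
  the monomials that have at most $p$ divisors. Each of them involves at most
  $\log p$ variables and has degree less than $p$. Hence $E=2^{O(\log^2p)}$, and
  $|\pi_e|\leq p^p$ on $M$.

  Let $t=2^{-p^C}$ for a sufficiently large integer constant $C$. Choose
  $\mu_0,\dots,\mu_E$ independently and uniformly in $[1,2]$. Let $\tilde\mu_e$
  be $\mu_e$ rounded down to a multiple of $t$, and put
  \begin{displaymath}
    \Phi(x)=\sum_{e=0}^E\tilde\mu_e\,t^e\,\pi_e(x).
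  \end{displaymath}
  The bit size is as claimed. If two words first differ at position $i$, then
  $X_i$ is the least monomial on which they differ. Its term dominates all later
  ones, so $\Phi$ is strictly increasing.

  Fix $X=\{x^1,\dots,x^q\}$. A monomial is \emph{standard} if its restriction to
  $X$ is not a linear combination of restrictions of smaller monomials. The $q$
  standard monomials form a basis of $\R^X$, and their divisors are standard.
  Hence they are among the $\pi_e$, say $\pi_{e_1},\dots,\pi_{e_q}$. Let
  $\lambda_1,\dots,\lambda_q$ be the dual basis. Then $\lambda_j$ vanishes on
  all monomials smaller than $\pi_{e_j}$.

  Let $\tau$ be any shift of $X$ into $M$, possibly the identity. By
  interpolation, its $i$-th component is $X_i$ plus a polynomial in
  $X_1,\dots,X_{i-1}$. Hence $\pi_e\circ\tau$ equals $\pi_e$ plus a combination
  of smaller monomials. It follows that $\lambda_j(\pi_e\circ\tau)$ is $0$ for
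  $e<e_j$ and $1$ for $e=e_j$. For all $e$, Cramer's rule bounds its absolute
  value by $p!\,p^{p^2}$. Therefore
  \begin{equation}\label{EQ:close}
    \bigl|t^{-e_j}\lambda_j(\Phi\circ\tau)-\mu_{e_j}\bigr|\leq\eta,
    \quad\text{where}\quad\eta=5\,p!\,p^{p^2}t.
  \end{equation}

  Fix also $\theta$. Let $G$ be the set of all $g\in\R^q$ such that $\theta$
  holds for the values of $\sum_jg_jt^{e_j}\pi_{e_j}$ at $x^1,\dots,x^q$.
  By~(\ref{EQ:close}), the desired equivalence holds for all $\tau$ unless the
  cube of radius $\eta$ around $(\mu_{e_1},\dots,\mu_{e_q})$ meets both $G$ and
  its complement.

  To bound the probability of this event, put
  $G_j=G+[-\eta,\eta]^j\times\{0\}^{q-j}$. We apply~(A), treating $\eta$ and the
  coefficients of the linear substitution as parameters. On each line parallel
  to the $j$-th axis, $G_{j-1}$ has at most $\kappa=2^{p^{O(1)}}$ boundary
  points, where $\kappa$ does not depend on $C$. On that line,
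  $G_j\setminus G_{j-1}$ lies within $\eta$ of these points. Hence
  $G_q\setminus G$ has measure at most $2q\kappa\eta$ in $[1,2]^q$. The same
  argument applies to the complement of $G$. Our event thus has probability at
  most $4q\kappa\eta$.

  There are $2^{p^{O(1)}}$ choices of $x^1,\dots,x^q$ and $\theta$. For large
  $C$, with positive probability none of the corresponding events occurs.
\end{proof}

\begin{theorem}[Black-Box Lower Bounds]\label{TH:lower}
  There is $c>0$ such that for all sufficiently large $n$ and
  $p=\lfloor2^{cn^{1/3}}\rfloor$ there are nonempty sets $S_1$ and $S_2$, each
  consisting of at most $2^n$ rationals of at most $2^n$ bits, with the
  following properties.
  \begin{enumerate}[(i)]
  \item The sets $S_1$ and $S_1\setminus\{\min S_1\}$ satisfy the same black-box
    sentences of length at most $p$. For $S=S_1$, no black-box formula of length
    at most $p$ defines $\{\min S_1\}$.
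  \item No quantifier-free black-box formula of length at most $p$ is
    unsatisfiable for $S=\emptyset$ and has exactly one satisfying assignment
    for $S=S_2$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  (i) Let $S_1=\Phi(M)$, with $M$ from Lemma~\ref{LE:words} and $\Phi$ from
  Lemma~\ref{LE:embed}. The size bounds hold for small $c$, and
  $\min S_1=\Phi(0)$.

  Suppose that a black-box formula $\nu(y)$ of length at most $p$ holds at
  $y=\Phi(0)$ for $S=S_1$. It has fewer than $p$ atoms $S(\cdot)$. Hence it
  remains true for $S=\Phi(X)$, where $X=\{x^1,\dots,x^q\}\subseteq M$ is a
  suitable set with $x^1=0$ and $q\leq p$. Let $\theta(y_1,\dots,y_q)$ be
  $\nu(y_1)$ with each atom $S(z)$ replaced by $\bigvee_iz=y_i$. For large $p$
  its length is at most $p^4$. Choose a shift $\tau$ of $X$ into
  $M\setminus\{0\}$. By Lemma~\ref{LE:embed}, $\nu$ holds at
  $\Phi(\tau0)\neq\min S_1$ for $S=\Phi(\tau X)$.

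  Black-box formulas are monotone in $S$. Thus $\nu$ holds at that point for
  $S=S_1\setminus\{\min S_1\}$ and for $S=S_1$. This proves the second
  assertion. For the first, apply the argument to a formula in which $y$ does
  not occur; the converse implication is monotonicity.

  (ii) Let $M=\{0,1\}^\ell$ with $\ell=\lfloor\log p\rfloor+1$, and let
  $S_2=\Phi(M)$. Let $\chi$ be of length at most $p$ and unsatisfiable for
  $S=\emptyset$, and consider a satisfying assignment for $S=S_2$. The assigned
  values that lie in $S_2$ form a set $\Phi(X)$ with $1\leq|X|\leq p<2^\ell$.
  Some proper prefix of a word in $X$ is therefore followed by only one letter
  within $X$. Changing that letter in all words with this prefix gives a shift
  $\tau$ of $X$ into $M$ different from the identity.

  Let $\theta(y_1,\dots,y_q)$ state that $\chi$ has a satisfying assignment for
  $S=\{y_1,\dots,y_q\}$ in which each variable that had the value $\Phi(x^i)$
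  has the value $y_i$. By Lemma~\ref{LE:embed}, $\theta$ holds at
  $(\Phi(\tau x^1),\dots,\Phi(\tau x^q))$. This is a second satisfying
  assignment for $S=S_2$.
\end{proof}

Part~(i) extends to sentences with two unnegated predicates $S$ and $T$. By
monotonicity, such a sentence of length at most $p$ has the same truth value for
$(S_1,S_1)$ as for $(S_1,S_1\setminus\{\min S_1\})$. Hence no number of such
queries can decide whether $S\subseteq T$, or whether $\min S=\min T$.

\section{Conclusions and Future Work}\label{SE:conclusions}
Existential problems over the reals have exact answers that are again
existential formulas, of polynomial length and without nonstandard symbols, for
all real values of the parameters. For rational parameter values, finding such
an answer costs only randomized polynomial time beyond deciding existential
sentences. We have not optimized the polynomials involved, and we make no claim
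about practical performance.

Several questions remain. Our algorithm is randomized because it cannot tell
which side of a split is smaller, and we do not know a deterministic one. We
also do not know whether explicit answers, such as programs using arithmetic and
roots of polynomials of bounded degree, can have polynomial size for problems
with strict inequalities.

The main open question is whether every point of a finite short set has a short
existential definition. It is closely related to the question whether
$\exists\forall$-sentences over the reals can be decided in $\mathrm{NP}$ with
an $\exists\R$ oracle. We have settled neither. Theorem~\ref{TH:lower} shows
that such definitions cannot be obtained from membership and from the bounds on
cardinality and bit size alone. The same holds for a reduction to systems with a
unique real solution. Progress on these questions will have to use the defining
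equations themselves.

\end{document}
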